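# On the Exact Approximation Threshold for the Global Maximum of a Convex Quadratic Terminal Functional in Linear Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean norm of the terminal state of a linear system is to be maximized, without terminal constraints. The state dimension is arbitrary, and the control set $U$ is any fixed compact set whose convex hull has interior points. A constant $\alpha(U)$ is defined by a Gaussian comparison inequality in the control space. Two classes of rational data are treated: driftless systems with piecewise constant coefficients, and autonomous systems with a nilpotent matrix. In both, every approximation ratio below $\alpha(U)$ is attained in polynomial time, with high probability, by applying Pontryagin's principle to a bounded number of random vectors. Every ratio above $\alpha(U)$ is NP-hard. The constant is computed for zonoids and cross-polytopes, and asymptotically for simplices.

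**Key words:** Convex maximization, Pontryagin's principle, global optimality conditions, approximation threshold, Gaussian vectors.

## 1. Introduction

Strekalovsky [1, 2] showed that a control maximizes a convex terminal functional if and only if it passes one test at each point of a level surface. For a linear system a test costs one application of Pontryagin's principle, and a failed test yields a better control. In the examples of [1], points chosen by hand lead out of local solutions.

It remains to decide how the points should be chosen, and what an efficient choice can guarantee. Both questions are settled below for the functional $|x(t_1)|^2$ and for every fixed compact control set $U$ whose convex hull has interior points.

For a segment or a box the answer follows from known results. Nesterov [3] obtained the ratio $\sqrt{2/\pi}$ for the norm (see also Rietz [4]). Briët, Regev and Saket [5], building on [6], proved that it is NP-hard to improve. For finite sets and quadratic forms of a special tensor shape, Khot and Naor [7] found the threshold under the Unique Games Conjecture. Under the same conjecture, Raghavendra [8] showed that a semidefinite relaxation is optimal for constraint satisfaction problems. Bhattiprolu, Lee and Naor [9] related quadratic maximization over symmetric bodies to type and cotype, without sharp constants. For level sets given by an oracle, the known factors grow with the dimension [10].

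The present paper gives the exact threshold for each $U$, symmetric or not, assuming only $\mathrm P\ne\mathrm{NP}$.

First, the constant $\alpha(U)$ is defined. For symmetric $U$ it is the reciprocal of a Gaussian cotype constant.

Second, a distribution on the level surface is computed in polynomial time. With high probability, $O(\varepsilon^{-3})$ points drawn from it lead to a control whose terminal norm exceeds $\alpha(U)-\varepsilon$ times the maximum.

Third, the ratio $\alpha(U)+\varepsilon$ is shown to be NP-hard. The reduction follows [5, 6], and for symmetric $U$ and piecewise constant data it is an application of the general scheme of [5]. Nonsymmetric sets are handled by an extra coordinate, which matches the mean of the random vector in the algorithm.

Finally, the threshold of the associated minimax problem is found, and two sharp Gaussian inequalities give explicit constants for finite control sets.

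The complexity statements refer to the two classes of rational data described in Section 2. Terminal constraints and systems nonlinear in the state are not treated.

Throughout, $|\cdot|$ is the Euclidean norm, $^*$ denotes transposition, and $\xi,\xi_1,\xi_2,\dots$ are independent standard normal variables.

## 2. The Maximization Problem

Consider the problem

$$|x(t_1)|^2\to\max,\qquad \dot x=A(t)x+B(t)u+c(t),\quad x(t_0)=x^0,\quad u(t)\in U, \tag{1}$$

where $x\in\mathbb R^n$ and $U\subset\mathbb R^r$ is compact. Assume that

$$K=\operatorname{co}U\ \text{ contains a ball of radius }\kappa>0. \tag{H}$$

Put $h(q)=\max_{u\in U}\langle q,u\rangle$ and $\rho=\max_{u\in U}|u|$.

The Cauchy formula has the form $x(t_1)=a+\int W(t)u(t)\,dt$. Hence the reachable set $D$ has the support function

$$H(p)=\langle a,p\rangle+\int_{t_0}^{t_1}h(W(t)^*p)\,dt .$$

The value $H(p)$ is attained by the control that Pontryagin's principle assigns to $p$. We write

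$$R=\max_{x\in D}|x|=\max_{|p|\le1}H(p),$$

and note that $H$ is $R$-Lipschitz. Theorem 3 of [1] says that a nonzero point $z\in D$ is globally optimal if and only if

$$H(y)\le|y|^2\qquad\forall y:\ |y|=|z|. \tag{E}$$

In complexity statements $U$ is fixed, while $n$ and the rational data form the input. Two classes with $c=0$ are used.

* *Step instances:* $A=0$ and $B(t)=B_i$ on $(i-1,i)$, $i=1,\dots,N$. Then $D=a+\sum B_iK$ and $H(p)=\langle a,p\rangle+\sum h(B_i^*p)$.
* *Autonomous instances:* $[t_0,t_1]=[0,1]$, the matrices $A,B$ are constant, and $A$ is nilpotent.

Call a random vector $\eta$ in $\mathbb R^r$ *simple* if it has mean zero and finitely many values. Let $\hat\eta$ be the centered Gaussian vector with the same covariance. Put

$$\alpha_0(U)=\inf\Big\{\frac{\mathbb E\,h(\hat\eta)}{\mathbb E\,h(\eta)}:\ \eta\ne0\text{ simple}\Big\}. \tag{2}$$

A *model* consists of a number $a_0$ and finitely many pairs $(b_i,\eta_i)$, where $b_i\in\mathbb R^r$ and $\eta_i$ is simple. It defines two sublinear functions on the plane:

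$$F(\sigma,\tau)=a_0\sigma+\sum_i\mathbb E\,h(\sigma b_i+\tau\eta_i),\qquad
\Gamma(\sigma,\tau)=a_0\sigma+\sum_i\mathbb E\,h(\sigma b_i+\tau\hat\eta_i).$$

Let $F_{\max},\Gamma_{\max}\ge0$ be their maxima on the unit disc, which are attained on the unit circle. Put

$$\alpha(U)=\inf\{\Gamma_{\max}/F_{\max}:\ \text{models with }F_{\max}>0\}. \tag{3}$$

Neither constant changes when $U$ is translated, since a translation only alters $a_0$.

By Jensen's inequality, centered Gaussian vectors with $\operatorname{Cov}G'\preceq\operatorname{Cov}G$ satisfy

$$\mathbb E\,h(q+G')\le\mathbb E\,h(q+G)\qquad\forall q\in\mathbb R^r. \tag{4}$$

**THEOREM 1.** *Under* (H),

$$\frac1{\sqrt{2\pi r}}\le\alpha_0\le\sqrt{\frac2\pi},\qquad \frac{\alpha_0}{\sqrt{1+\alpha_0^2}}\le\alpha\le\alpha_0. \tag{5}$$

*If $K=-K$, then*

$$\alpha=\alpha_0=\inf\frac{\mathbb E\,h\big(\sum_j\xi_jq_j\big)}{\big(\sum_jh(q_j)^2\big)^{1/2}}, \tag{6}$$

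*where the infimum is over finite families of nonzero vectors $q_j\in\mathbb R^r$.*

*Proof.* (1) A vector $\eta=\pm b$ with a uniform sign gives the quotient $\sqrt{2/\pi}$ in (2).

For the lower bound assume $0\in K$. Write $\eta=T\eta'$, where $\eta'$ has identity covariance in a space of dimension at most $r$. Let $d$ be the diameter of $T^*K$. Then $\mathbb Eh(\eta)\le d\sqrt r$, while the two ends of a diameter give $\mathbb Eh(\hat\eta)\ge d/\sqrt{2\pi}$.

(2) Models with $a_0=0$ and one pair $(0,\eta)$ give $\alpha\le\alpha_0$. For any model,

$$F(\sigma,\tau)\le F(\sigma,0)+F(0,\tau)\le\Gamma(\sigma,0)+\alpha_0^{-1}\Gamma(0,\tau)\le(|\sigma|+\alpha_0^{-1}|\tau|)\,\Gamma_{\max}.$$

The Cauchy–Schwarz inequality completes (5).

(3) Let $K=-K$, and fix a model and a point $(\sigma,\tau)$ of the disc. Let $\sigma'$ have modulus $|\sigma\xi|$ and the sign of $a_0$ (plus, if $a_0=0$). The sum in the definition of $\Gamma$ is even in $\sigma$. Therefore

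$$\Gamma_{\max}\ge\mathbb E\,\Gamma(\sigma',\tau)=\sqrt{2/\pi}\,|a_0\sigma|+\sum_i\mathbb E\,h(\sigma\xi b_i+\tau\hat\eta_i).$$

The Gaussian vector in the $i$th term has the covariance of the simple vector $\pm(\sigma b_i+\tau\eta_i)$, taken with an independent uniform sign. So the right side is at least $\alpha_0F(\sigma,\tau)$, and $\alpha=\alpha_0$.

If $\eta$ takes the values $q_j/\sqrt{\pi_j}$ with probabilities $\pi_j$, then $\hat\eta$ is distributed as $\sum\xi_jq_j$, and

$$\mathbb Eh(\eta)=\sum\sqrt{\pi_j}\,h(q_j)\le\Big(\sum h(q_j)^2\Big)^{1/2}.$$

Conversely, for given $q_j$ equality is reached by taking $\pi_j$ proportional to $h(q_j)^2$ and attaching a random sign. This proves (6). □

**EXAMPLE 1.** Let $K$ be a centered zonoid, that is, $h(q)=\int|\langle q,v\rangle|\,d\mu(v)$. Segments, boxes and ellipsoids are of this kind. Since

$$\mathbb E|\langle\hat\eta,v\rangle|=\sqrt{2/\pi}\,(\mathbb E\langle\eta,v\rangle^2)^{1/2}\ge\sqrt{2/\pi}\;\mathbb E|\langle\eta,v\rangle|,$$

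we get $\alpha=\sqrt{2/\pi}$, the constant of [3].

## 3. Control of the Linear System

Fix $0<\varepsilon<\alpha$ and a small rational $\delta>0$. The case $W\equiv0$, where $D=\{a\}$, is trivial and is excluded. By (H),

$$2R\ge H(p)+H(-p)\ge2\kappa\int|W(t)^*p|\,dt\qquad(|p|=1). \tag{7}$$

We first pass to a step instance with injective matrices. In an autonomous instance $W$ is a polynomial of degree less than $n$. Put $\mu=\max\|W(t)\|$. Markov's inequality for polynomials gives $\|\dot W\|\le2n^2\mu$, and then (7) gives $R\ge\kappa\mu/(8n^2)$. Hence the matrices $B_i=W(i/N)/N$, with $N\ge16\rho n^4/(\kappa\delta)$, reproduce $H(p)$ to within $\delta R|p|$.

In a step instance, (7) gives $R\ge\kappa\max\|B_i\|$. Append $r$ state coordinates, and append to each $B_i$ a small rational multiple of the identity. This makes the matrices injective and again changes $H(p)$ by at most $\delta R|p|$. We keep the same notation for the modified instance.

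Choose once and for all rational points $v_1,\dots,v_k\in K$ whose convex hull contains $(1-\delta)K+\delta u_0$ for some interior point $u_0$ of $K$. Consider the semidefinite program

$$\left.\begin{gathered}
\langle a,m\rangle+\sum_{i=1}^N\sum_{j=1}^k\langle v_j,s_{ij}\rangle\to\max,\qquad X\succeq mm^*,\quad \operatorname{tr}X\le1,\\
Z_{ij}=\begin{pmatrix}w_{ij}&s_{ij}^*\\ s_{ij}&S_{ij}\end{pmatrix}\succeq0,\qquad
\sum_{j}Z_{ij}=\begin{pmatrix}1&m^*B_i\\ B_i^*m&B_i^*XB_i\end{pmatrix}\quad\forall i.
\end{gathered}\right\} \tag{8}$$

Here $m$ and $X$ stand for the first two moments of a random adjoint vector. The splitting into blocks is the usual device for moment bounds [11].

A unit vector $p$ gives a feasible point. Take $m=p$ and $X=pp^*$, and for each $i$ put the whole right side into a block $j$ that maximizes $\langle v_j,B_i^*p\rangle$. Its value is at least $(1-\delta)H(p)-\delta R$. So the optimal value is at least $(1-2\delta)R$.

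The feasible set is bounded. All inequalities are strict at the explicit point with $m=0$, $X=I/(2n)$ and $Z_{i1}=\dots=Z_{ik}$. Thus the ellipsoid method [12] finds in polynomial time a feasible rational point of value

$$M\ge(1-3\delta)R. \tag{9}$$

We now turn this point into a model. Let $\chi_i$ take the value $s_{ij}/w_{ij}$ with probability $w_{ij}$; note that $w_{ij}=0$ forces $s_{ij}=0$. The constraints imply

$$\mathbb E\chi_i=B_i^*m,\qquad \operatorname{Cov}\chi_i\preceq B_i^*YB_i,\qquad \mathbb Eh(\chi_i)\ge\sum_j\langle v_j,s_{ij}\rangle, \tag{10}$$

where $Y=X-mm^*$. Put $\sigma_0=|m|$ and $\tau_0=(\operatorname{tr}Y)^{1/2}$, so that $\sigma_0^2+\tau_0^2\le1$. With the convention $0/0=0$, put

$$e=m/\sigma_0,\qquad C=Y/\tau_0^2,$$

$$a_0=\langle a,e\rangle,\qquad b_i=B_i^*e,\qquad \eta_i=(\chi_i-B_i^*m)/\tau_0 .$$

For this model $F(\sigma_0,\tau_0)\ge M$ and $\operatorname{Cov}\eta_i\preceq B_i^*CB_i$.

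Let $\gamma$ be a centered Gaussian vector with covariance $C$, and set

$$p_\omega=e\cos\omega+\gamma\sin\omega,\qquad \Psi(\omega)=\mathbb E\,H(p_\omega). \tag{11}$$

Then $\mathbb E|p_\omega|^2\le1$, and $\Psi(\omega)\ge\Gamma(\cos\omega,\sin\omega)$ by (4). Definition (3) gives

$$R\ge\max_\omega\Psi(\omega)\ge\alpha M. \tag{12}$$

Return to the original instance by deleting the extra coordinates from $e$ and $C$. Replace $e$ by a rational vector of the unit ball at distance at most $\delta$. Relations (9) and (12) survive with errors $O(\delta)R$. For small $\delta$, a fixed rational multiple of $M$ therefore lies between $(\alpha-\varepsilon)R$ and $R$, and $\max\Psi\ge(\alpha-\varepsilon/3)R$.

Let $\omega$ be uniform on the circle and independent of $\gamma$. The function $\Psi$ is $R$-Lipschitz. So $\Psi(\omega)\ge(\alpha-2\varepsilon/3)R$ with probability at least $\varepsilon/(3\pi)$.

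Fix such an $\omega$, and let $\mathcal A$ be the event $H(p_\omega)>(\alpha-\varepsilon)R|p_\omega|$. Then

$$(\alpha-2\varepsilon/3)R\le(\alpha-\varepsilon)R\,\mathbb E|p_\omega|+R\,\mathbb E\big(|p_\omega|1_{\mathcal A}\big)\le(\alpha-\varepsilon)R+R\,\mathbb P(\mathcal A)^{1/2}.$$

Hence $\mathbb P(\mathcal A)\ge\varepsilon^2/9$. As $27\pi<85$, we have obtained the following result.

**THEOREM 2.** *Fix $U$ satisfying* (H) *and $0<\varepsilon<\alpha(U)$. There is a deterministic polynomial-time algorithm which, for a step or autonomous instance with $R>0$, computes a number $\hat R$ with*

$$(\alpha-\varepsilon)R\le\hat R\le R.$$

*It also computes $e$ and $C$ such that the vector* (11)*, with $\omega$ uniform, satisfies*

$$\mathbb P\{H(p_\omega)>(\alpha-\varepsilon)R\,|p_\omega|\}\ge\varepsilon^3/85. \tag{13}$$

**COROLLARY.** *Let $0<\beta<1$, and draw $\lceil85\varepsilon^{-3}\ln(1/\beta)\rceil$ independent copies of $p_\omega$. With probability at least $1-\beta$, one of them, $p$, has both of the following properties.*

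* *For every $z\in D$ with $0<|z|\le(\alpha-\varepsilon)R$, the point $y=|z|p/|p|$ violates* (E).
* *The control assigned to $p$ by Pontryagin's principle satisfies $|x(t_1)|>(\alpha-\varepsilon)R$.*

*Proof.* Take a copy for which the event in (13) occurs. Then $H(y)=|z|H(p)/|p|>|z|^2$, and $|x(t_1)|\ge H(p)/|p|$. □

**NOTES.** (1) The construction applies to any system (1) for which $a$ and a step approximation of $W$ in $L_1$ are available with error $O(\delta)R$. A functional $|Lx(t_1)-d|^2$ is covered by replacing $a,W$ with $La-d,\,LW$.

(2) The same ratio holds for the outer ellipsoids of [13]. Let $\mathcal E(c,Q)$ have support function $\langle c,p\rangle+\langle Qp,p\rangle^{1/2}$. In a step instance, if $K\subset\mathcal E(c_i,Q_i)$, $\lambda_i>0$ and $\sum\lambda_i=1$, then

$$D\subset\mathcal E\Big(a+\sum B_ic_i,\ \sum\lambda_i^{-1}B_iQ_iB_i^*\Big).$$

If $K$ is a polytope, then for each $\delta>0$ one of these ellipsoids lies in the ball $|x|\le R/\alpha+\delta$.

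Indeed, use the vertices of $K$ in (8). By (12), the optimal value is at most $R/\alpha$. Apply semidefinite duality in the blocks $Z_{ij}$, whose dual is strictly feasible, and then the minimax theorem in $(m,X)$. This gives majorants

$$f_i(q)=\theta_i+\langle c_i,q\rangle+\langle P_iq,q\rangle\ge h(q),\qquad\theta_i>0,$$

such that $\langle a,p\rangle+\sum f_i(B_i^*p)\le R/\alpha+\delta$ for $|p|\le1$. Homogeneity of $h$ gives $K\subset\mathcal E(c_i,4\theta_iP_i)$. It remains to take $\lambda_i$ proportional to $\theta_i$ and use $2\sqrt{st}\le s+t$.

## 4. Sharpness of the Constant

We use the Smooth Label Cover theorem of [6], in the form stated in [5]. An instance is a regular graph $(V,E)$ with a map $\pi_{ev}:\{1,\dots,L\}\to\{1,\dots,L'\}$ for each edge $e$ and each end $v$ of $e$. A labeling $(l_v)$ *satisfies* $e=vw$ if $\pi_{ev}(l_v)=\pi_{ew}(l_w)$.

The theorem states that for all $\zeta,\theta>0$ there are integers $L,L'$, and an integer $\Delta$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a fraction $\zeta$ of them. This remains true for instances such that:

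* for every $v$ and $l\ne l'$, we have $\pi_{ev}(l)=\pi_{ev}(l')$ for at most a fraction $\theta$ of the edges at $v$;
* every preimage $\pi_{ev}^{-1}(j)$ has at most $\Delta$ elements;
* a fraction $s$ of the vertices spans at least a fraction $s^2/2$ of the edges.

For $c=(c_v)\in(\mathbb R^L)^V$ put $\|c\|^2=|V|^{-1}\sum_v|c_v|^2$. The next lemma is the decoding argument of [5, 6].

**LEMMA 1.** *For each $0<\delta<1$ there is $L$ such that it is NP-hard to distinguish the following cases for a rational subspace $\mathcal L\subset(\mathbb R^L)^V$.*

(a) *$\mathcal L$ contains a vector $c$ in which every $c_v$ is a standard basis vector.*

(b) *If $c\in\mathcal L$ and $\|c\|\le1$, then $\|c_v\|_\infty>\delta$ for at most a fraction $\delta$ of the vertices.*

*Proof.* Take $\zeta=\delta^8/1024$, then $\beta=\delta/(4\Delta)$, and then $\theta=\delta^4\beta^4/64$. Define $\mathcal L$ by the equations

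$$\sum_{\pi_{ev}(l)=j}c_v(l)=\sum_{\pi_{ew}(l)=j}c_w(l)\qquad\forall e=vw,\ \forall j. \tag{14}$$

A labeling that satisfies all edges gives (a).

Suppose that $c$ violates (b). Let $V_0$ consist of the vertices with $\|c_v\|_\infty>\delta$ and $|c_v|^2\le2/\delta$. It contains at least a fraction $\delta/2$ of the vertices, so it spans at least a fraction $\delta^2/8$ of the edges.

For $v\in V_0$, the set $\Lambda_v=\{l:|c_v(l)|\ge\beta\}$ has at most $2/(\delta\beta^2)$ elements. Discard each edge $e$ having an end $v\in V_0$ at which $\pi_{ev}$ is not injective on $\Lambda_v$. By regularity, the discarded fraction is at most $4\theta/(\delta^2\beta^4)=\delta^2/16$.

Let $e=vw$ be a remaining edge inside $V_0$. Choose $l$ with $|c_v(l)|>\delta$, and put $j=\pi_{ev}(l)$. On each side of (14), the labels outside $\Lambda_v$ or $\Lambda_w$ contribute at most $\Delta\beta=\delta/4$, and at most one other label occurs. Hence there is $l'$ with $\pi_{ew}(l')=j$ and $|c_w(l')|\ge\delta/2$.

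Give each $v\in V_0$ an independent uniform label from $\{l:|c_v(l)|\ge\delta/2\}$, a set of at most $8/\delta^3$ elements. The expected fraction of satisfied edges is at least $(\delta^2/16)(\delta^3/8)^2=\zeta$. So (b) holds whenever every labeling satisfies less than a fraction $\zeta$. □

**LEMMA 2.** *Let $\eta^1,\eta^2,\dots$ be independent copies of a simple vector $\eta$. There is $C_\eta$, depending only on $U$ and $\eta$, such that for all $L$, $c\in\mathbb R^L$ and $q\in\mathbb R^r$,*

$$\Big|\mathbb E\,h\Big(q+\sum_lc(l)\eta^l\Big)-\mathbb E\,h(q+|c|\hat\eta)\Big|\le C_\eta\|c\|_3 .$$

*Proof.* This is Lindeberg's argument. Mollifying the Lipschitz function $h$ at scale $\lambda$ changes it by $O(\lambda)$ and gives third derivatives of size $O(\lambda^{-2})$. Replace the vectors $\eta^l$ by Gaussian ones, one at a time. The first two moments agree, so by Taylor's formula the $l$th replacement costs $O(|c(l)|^3\lambda^{-2})$. For $c\neq0$ take $\lambda=\|c\|_3$. □

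**THEOREM 3.** *Fix $U$ satisfying* (H) *and $\varepsilon>0$. There are rational numbers $0<\lambda_0<(\alpha+\varepsilon)\lambda_1$ such that it is NP-hard to distinguish $R\ge\lambda_1$ from $R\le\lambda_0$. This holds for step instances and also for autonomous instances.*

*Proof.* (1) We may assume $\alpha+\varepsilon<1$. Choose a model with $\Gamma_{\max}<(\alpha+\varepsilon)F_{\max}$. Both maxima are continuous in the data of the model. So, after perturbing and recentering, we may take all these data rational, including the probabilities. Choose rationals with

$$\Gamma_{\max}<\lambda_0<(\alpha+\varepsilon)\lambda_1,\qquad\lambda_1<F_{\max}.$$

Take $\mathcal L$ from Lemma 1. The orthogonal projector $\Pi$ onto $\mathcal L$ is rational and computable in polynomial time. For

$$p=(\sigma,p_1,\dots,p_{|V|}),\qquad\sigma\in\mathbb R,\quad p_j\in(\mathbb R^L)^V,$$

put $c=\Pi(p_1+\dots+p_{|V|})$. As $p$ runs over the Euclidean unit ball, $(\sigma,c)$ runs over exactly the pairs with $c\in\mathcal L$ and $\sigma^2+\|c\|^2\le1$. Define

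$$H(p)=a_0\sigma+\frac1{|V|}\sum_v\sum_i\mathbb E\,h\Big(\sigma b_i+\sum_{l=1}^Lc_v(l)\eta_i^l\Big). \tag{15}$$

Each expectation is a sum of boundedly many terms, and positive weights can be moved inside $h$. Thus (15) is the support function of a step instance of polynomial size.

(2) In case (a), take $\tau$ times the given vector of $\mathcal L$. Then (15) equals $F(\sigma,\tau)$, and so $R\ge F_{\max}>\lambda_1$.

In case (b), let $|p|\le1$. Use $\|c_v\|_3^3\le\delta|c_v|^2$ where $\|c_v\|_\infty\le\delta$, and $\|c_v\|_3\le|c_v|$ at the other vertices. Hölder's inequality gives

$$\frac1{|V|}\sum_v\|c_v\|_3\le\delta^{1/3}+\delta^{1/2}. \tag{16}$$

By Lemma 2,

$$H(p)\le\frac1{|V|}\sum_v\Gamma(\sigma,|c_v|)+O(\delta^{1/3}),$$

where the constant depends only on $U$ and the model. Next, $\Gamma(\sigma,|c_v|)\le\Gamma_{\max}(\sigma^2+|c_v|^2)^{1/2}$, and the average of these square roots is at most $1$. Hence $R\le\Gamma_{\max}+O(\delta^{1/3})$. For small $\delta$ this is below $\lambda_0$ by a fixed margin.

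(3) To pass to an autonomous instance, rescale time to $[0,1]$. Then $W$ is a step function, which we take right-continuous. The sum $J$ of the norms of its jumps is polynomially bounded.

By Chebyshev's inequality, the Bernstein polynomial of degree $d$ of $1_{[s,1]}$ differs from it at $t$ by at most $\min\{1,1/(4d(t-s)^2)\}$. So the Bernstein polynomial $P$ of $W$ satisfies $\int\|P-W\|\,dt\le2J/\sqrt d$. This is at most $\delta$ for some polynomially bounded $d$.

Write $P(t)=\sum_{j=0}^dP_j(1-t)^j/j!$, take $\delta$ rational, and consider

$$\dot s_0=\delta u,\qquad \dot s_j=s_{j-1}\ \ (1\le j\le d),\qquad \dot x=P_0u+\delta^{-1}\sum_{j=1}^dP_js_{j-1},$$

with $s_j(0)=0\in\mathbb R^r$ and $x(0)=a$. The matrix of this system is strictly block triangular, and the data have polynomial size. Moreover,

$$x(1)=a+\int_0^1P(t)u(t)\,dt,\qquad|s(1)|\le2\delta\rho .$$

So its reachable set is within Hausdorff distance $3\delta\rho$ of $D\times\{0\}$. For small $\delta$ the margins in part (2) absorb this error. □

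**NOTE.** By Theorems 2 and 3, unless $\mathrm P=\mathrm{NP}$, the number $\alpha(U)$ is exactly the supremum of the ratios with which $R$ can be approximated in polynomial time. For the functional $|x(t_1)|^2$ itself the threshold is $\alpha(U)^2$.

The approximations of Section 3 evaluate $H(p)$ to within $O(\delta)R|p|$. Hence no randomized polynomial-time choice of test points can replace $\alpha-\varepsilon$ in the Corollary by $\alpha+\varepsilon$, unless $\mathrm{NP}\subset\mathrm{BPP}$.

## 5. A Minimax Problem

If $u$ is a disturbance, the best guaranteed error in predicting the terminal state is

$$R_0=\min_y\max_{x\in D}|x-y|.$$

Here the simpler constant (2) is the threshold, whether or not $U$ is symmetric.

**THEOREM 4.** *Fix $U$ satisfying* (H) *and $0<\varepsilon<\alpha_0(U)$. For step instances and for autonomous instances, $R_0$ can be approximated in polynomial time with ratio $\alpha_0-\varepsilon$. Approximation with ratio $\alpha_0+\varepsilon$ is NP-hard.*

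*Proof.* (1) Inequality (7) holds with $R_0$ in place of $R$. So the preliminary changes of Section 3 cost only $O(\delta)R_0$. Add the constraint $m=0$ to (8), and let $M$ be the computed value.

Let $D'=a+\sum B_i\operatorname{co}\{v_j\}$, with support function $H'$. Its smallest enclosing ball has radius $R_0'\ge(1-\delta)R_0$. The center $y'$ of this ball is a convex combination of the points of $D'$ farthest from it. So there is a random unit vector $p$ with

$$\mathbb Ep=0,\qquad H'(p)-\langle y',p\rangle=R_0'.$$

Averaging the feasible points of (8) generated by $p$ gives $M\ge(1-O(\delta))R_0$.

Conversely, let $\gamma$ be centered Gaussian with covariance $X$, and let $y$ be the optimal center for $D$. By (10), (2) and (4),

$$\alpha_0M\le\mathbb EH(\gamma)=\mathbb E\big(H(\gamma)-\langle y,\gamma\rangle\big)\le R_0 .$$

(2) Choose a rational simple $\eta$ with $\mathbb Eh(\hat\eta)<(\alpha_0+\varepsilon)\mathbb Eh(\eta)$. Use (15) with $a_0=0$ and the single pair $(0,\eta)$. Replace $\mathcal L$ by the direct sum of $J$ copies of it, so that $c_v\in\mathbb R^{JL}$.

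In case (b), the bound (16) is multiplied by at most $J$. Therefore

$$R_0\le R\le\mathbb Eh(\hat\eta)+O(J\delta^{1/3}).$$

In case (a), there are $J$ orthonormal vectors $p^j$ with $H(p^j)=\mathbb Eh(\eta)$. Formula (15) gives $R\le C_0=\rho(\mathbb E|\eta|^2)^{1/2}$, so the optimal center satisfies $|y|\le C_0$. Then $\langle y,p^j\rangle\le C_0/\sqrt J$ for some $j$, and

$$R_0\ge\mathbb Eh(\eta)-C_0/\sqrt J.$$

Take $J$ large and then $\delta$ small. Part (3) of the preceding proof applies unchanged. □

## 6. The Semi-Linear System with Finitely Many Control Values

Consider $\dot x=A(t)x+f(u,t)$, where $u$ takes $k\ge2$ values $u^1,\dots,u^k$. Let $v_1,\dots,v_k$ be the vertices of a simplex in $\mathbb R^{k-1}$. One can write $f(u^l,t)=c(t)+B(t)v_l$, so this is problem (1) with $U=\{v_1,\dots,v_k\}$.

If the values come in opposite pairs, the natural control set is instead $\{\pm e_1,\dots,\pm e_r\}$, where the $e_j$ are the standard basis vectors.

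**THEOREM 5.** (a) *For $U=\{\pm e_1,\dots,\pm e_r\}$,*

$$\alpha=\alpha_0=\frac1{\sqrt r}\,\mathbb E\max_{j\le r}|\xi_j| .$$

(b) *For every set $U$ of $k$ points satisfying* (H),

$$\alpha_0\ge\frac{\sqrt k}{k-1}\,\mathbb E\max_{j\le k}\xi_j , \tag{17}$$

*with equality for the vertices of a simplex. For the simplex, therefore, $\alpha=(1+o(1))\sqrt{2\ln k/k}$ as $k\to\infty$.*

*Proof.* (a) Here $h=\|\cdot\|_\infty$. The choice $q_j=e_j$ in (6) gives the upper bound.

For the lower bound, divide arbitrary vectors $q_i$ into $r$ groups according to a coordinate in which $\|q_i\|_\infty$ is attained. Let $G^j$ and $w_j^2$ be the sums of $\xi_iq_i$ and of $\|q_i\|_\infty^2$ over the $j$th group. The $j$th coordinate $G^j_j$ of $G^j$ has variance $w_j^2$, and different groups are independent.

For any signs $\epsilon_j$, the vector with coordinates $\epsilon_l\sum_j\epsilon_jG_l^j$ has a maximum norm distributed as $\|\sum_jG^j\|_\infty$. The average of this vector over all signs is $(G^l_l)_l$. By Jensen's inequality,

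$$\mathbb E\Big\|\sum_i\xi_iq_i\Big\|_\infty\ge\mathbb E\max_jw_j|\xi_j| .$$

It remains to show that, for fixed $\sum w_j^2$, the right side is least for equal weights. This step may well be known. Let $f_j$ be the density of $w_j|\xi_j|$. For $t\ge0$ put $\psi=\mathbb E\max(t,w_1|\xi_1|,w_2|\xi_2|)$. Differentiation gives

$$\frac1{w_1}\frac{\partial\psi}{\partial w_1}=f_1(t)\int_0^tf_2(s)\,ds+\int_t^\infty f_1(s)f_2(s)\,ds .$$

If $w_1\ge w_2>0$, then $f_1/f_2$ is nondecreasing, and so

$$\frac1{w_1}\frac{\partial\psi}{\partial w_1}-\frac1{w_2}\frac{\partial\psi}{\partial w_2}=\int_0^t\big(f_1(t)f_2(s)-f_2(t)f_1(s)\big)\,ds\ge0 .$$

Take for $t$ the maximum of the other terms. We see that moving $w_1^2$ and $w_2^2$ towards each other, with their sum fixed, does not increase the expectation. Zero weights follow by continuity.

(b) Let $U=\{v_1,\dots,v_k\}$, and let $\eta$ be simple. Let $J$ be the first index that maximizes $\langle\eta,v_j\rangle$. Put $\pi_j=\mathbb P(J=j)$ and $z_j=\mathbb E(\eta\mid J=j)$, omitting for now the indices with $\pi_j=0$. Then

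$$\sum\pi_jz_j=0,\qquad\mathbb Eh(\eta)=\sum\pi_j\langle z_j,v_j\rangle .$$

The vector $G=\sum\sqrt{\pi_j}\,\xi_jz_j$ has covariance at most $\operatorname{Cov}\eta$. So $\mathbb Eh(\hat\eta)\ge\mathbb Eh(G)$ by (4).

We bound $h(G)$ from below by selecting an index through a race of independent clocks. Let $\varphi$ and $\Phi$ be the normal density and distribution function, and put

$$\lambda(s)=\varphi(s)/\Phi(s)=-\mathbb E(\xi\mid\xi<s).$$

This function decreases from $\infty$ to $0$, with $\lambda'<0$, and it is convex [14]. Put $T_j=\lambda(\xi_j)/\sqrt{\pi_j}$ and $T=\min T_j$, and let $I$ be the minimizing index. The clocks are chosen so that

$$\mathbb E(\xi_j\mid T_j>t)=-t\sqrt{\pi_j}\qquad(t>0).$$

Put $c_l=\mathbb E(T1_{I=l})$. For $j\ne l$, conditioning on all variables except $\xi_j$ gives $\mathbb E(\xi_j1_{I=l})=-\sqrt{\pi_j}\,c_l$. The sum over all $l$ is $\mathbb E\xi_j=0$, which determines the case $l=j$. With the Kronecker symbol $\delta_{jl}$, we obtain

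$$\mathbb E(\xi_j1_{I=l})=\sqrt{\pi_j}\,(\delta_{jl}\,\mathbb ET-c_l). \tag{18}$$

Since $\sum\pi_jz_j=0$, the terms containing $c_l$ cancel in the following sum:

$$\mathbb Eh(G)\ge\mathbb E\langle G,v_I\rangle=\sum_{j,l}\pi_j(\delta_{jl}\,\mathbb ET-c_l)\langle z_j,v_l\rangle=\mathbb ET\cdot\mathbb Eh(\eta).$$

Next we show that $\mathbb ET$ is least for the uniform law. Put $S(x)=\mathbb P(\lambda(\xi)^2>x)$. As $S(0)=1$, the omitted indices may be restored in the formula

$$\mathbb ET=\int_0^\infty\prod_{j=1}^kS(t^2\pi_j)\,dt .$$

At $x=\lambda(s)^2$ we have $S(x)=\Phi(s)$ and $(\ln S)'(x)=1/(2\lambda'(s))$. As $x$ grows, $s$ decreases, and so does the negative number $\lambda'(s)$. Hence $\ln S$ is convex, and the integrand is at least $S(t^2/k)^k$.

For the uniform law, $I$ is the index of the largest $\xi_j$. Summing (18) over $j=l$ gives

$$\mathbb E\max_j\xi_j=\frac{k-1}{\sqrt k}\,\mathbb ET.$$

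This proves (17).

For a simplex, translate so that $\sum v_l=0$. The map $q\mapsto(\langle q,v_l\rangle)_l$ is then a bijection onto the vectors with zero sum. Take $J$ uniform, and define $\eta$ by

$$\langle\eta,v_l\rangle=\sqrt k\,(1_{J=l}-1/k).$$

Then $\mathbb Eh(\eta)=(k-1)/\sqrt k$. The numbers $\langle\hat\eta,v_l\rangle$ are jointly distributed as $\xi_l-k^{-1}\sum_j\xi_j$, so $\mathbb Eh(\hat\eta)=\mathbb E\max\xi_l$. Thus (17) is an equality.

The last assertion follows from (5) and $\mathbb E\max_{j\le k}\xi_j\sim\sqrt{2\ln k}$. □

**EXAMPLE 2.** Suppose that a system has three reversible actuators. If they may work together, $U$ is a cube and the threshold is $\sqrt{2/\pi}\approx0.798$. If only one may work at a time, $K$ is an octahedron, and Theorem 5(a) gives $\alpha\approx0.766$.

**EXAMPLE 3.** For three arbitrary control values, $\mathbb E\max(\xi_1,\xi_2,\xi_3)=3/(2\sqrt\pi)$. The threshold of the minimax problem is therefore $\sqrt{27/(16\pi)}\approx0.733$. For problem (1), the bounds (5) give $0.591<\alpha<0.733$. Whether $\alpha=\alpha_0$ for simplices with three or more vertices is left open.
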